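# Sparse Subsystems and Asymmetric Minkowski Sums in Linear Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

Let $0<\delta\le\varepsilon\le1$. We prove that every sum or integral $f$ of nonnegative sublinear functions on $R^n$ differs by at most $\varepsilon f(x)+\delta f(-x)$, for all $x$, from a weighted sum of $O(n/(\varepsilon\delta))$ of its terms. This order is best possible when $\varepsilon\le1/30$ and $n\ge1/(\varepsilon\delta)$. As a consequence, a consistent linear semi-infinite program with a dual feasible measure of full rank has a subprogram with $O(n/\delta)$ constraints whose optimal set is bounded and whose feasible points have total violation at most $\delta$ times their duality gap.

## 1. INTRODUCTION

Let $T$ be a nonempty index set. The programs studied here are

$$\operatorname{Inf}\ c'x\quad\text{s.t. } a_t'x\ge b_t,\quad t\in T,\quad x\in R^n,\tag{P}$$

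and its Haar dual

$$\operatorname{Sup}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\quad\lambda\in R_+^{(T)},\tag{D}$$

where $R_+^{(T)}$ is the cone of nonnegative functions on $T$ with finite support. We write $F$ and $\Lambda$ for the two feasible sets and $v(\mathrm P)$ for the primal value. Keeping only the constraints of a finite set $S\subset T$ gives a program $(\mathrm P_S)$, with feasible set $F_S$ and optimal set $F_S^*$.

Goberna [8, Theorems 2.1 and 4.1] showed that boundedness is always witnessed by a finite subsystem. If $F$ is nonempty and bounded, then so is some $F_S$, and the same holds for optimal sets. These theorems do not say how well the subsystem represents the whole system. We ask how many constraints are needed if, in addition, the points of $F_S$ must have a small total violation

$$V_\nu(x)=\int(b_t-a_t'x)_+\,d\nu(t)$$

with respect to a given measure $\nu$ on $T$.

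The question is tied to the notion of dual boundedness used in [8], which confines the multipliers to a cube. Indeed, $V_\nu(x)$ is the value at $(-x,1)$ of the support function of

$$\Big\{\int\psi(t)\,(a_t,b_t)\,d\nu:\ 0\le\psi\le1\Big\}.$$

This set is a Minkowski sum, or integral, of segments issuing from the origin, and the origin is usually far from its center. We therefore need to approximate Minkowski sums about a point at which they are very asymmetric.

Our main result, Theorem 3.1, does this for arbitrary compact convex summands containing the origin. In terms of support functions, it says that $O(n/(\varepsilon\delta))$ weighted terms approximate $f$ with error $\varepsilon f(x)+\delta f(-x)$, for $0<\delta\le\varepsilon\le1$. In particular, a sum $K$ of such sets with $-K\subset\beta K$ is approximated within the factors $1\pm\varepsilon$ by $O(\beta n/\varepsilon^2)$ dilated summands. Sections 4 and 5 derive quantitative forms of Goberna's two theorems.

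Most earlier work concerns symmetric summands. For segments, Bourgain, Lindenstrauss and Milman [3] and Talagrand [18] obtained bounds of which the better is $O(\varepsilon^{-2}n\log n)$. Reis and Rothvoss [14] recently reached a bound linear in $n$. Bounds with logarithmic factors are known for hypergraph cuts [6] and for sums of seminorms [10].

For seminorms our theorem gives $O(n/\varepsilon^2)$ terms, and its proof then involves only volumes. That case is close to [14], and we claim no priority for it. The point here is the range $\delta<\varepsilon$, where a symmetric estimate must be used with accuracy $\delta$ and costs $n/\delta^2$ terms. A linear dependence on the asymmetry was known, up to logarithmic factors, for cuts in directed graphs [5] and for logistic regression [11]. Theorem 3.1 covers both and removes the logarithms.

The proof keeps an upper and a lower barrier, as Batson, Spielman and Srivastava [1] do for quadratic forms. Our use of volume to measure an inclusion is in the spirit of [14]. Volume, however, does not see the position of the origin. We replace it by an exponentially tilted volume, which is, up to sign, the entropic barrier of Bubeck and Eldan [4] evaluated at the origin. The main new estimate, Theorem 2.2, describes how this quantity changes when a summand is added or subtracted.

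We use the following notation. The support function of a compact convex set $X$ is $h_X$, and $X\ominus Y=\{z:z+Y\subset X\}$. Recall that $X+Z\subset Y+Z$ implies $X\subset Y$ for nonempty compact convex sets. We put $f^-(x)=f(-x)$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between statements.

Three classical results will be used.

THEOREM 1.1 (Prékopa [13]). *If $X,Y\subset R^n$ are nonempty compact convex sets, $v\in R^n$ and $0<\theta<1$, then*

$$\int_{\theta X+(1-\theta)Y}e^{v'z}dz\ \ge\ \Big(\int_Xe^{v'z}dz\Big)^{\theta}\Big(\int_Ye^{v'z}dz\Big)^{1-\theta}.$$

THEOREM 1.2 (Borell [2]). *If $\mu$ is a log-concave probability measure on $R^n$ and $X=-X$ is a closed convex set with $\mu(X)\ge2/3$, then $\mu(R^n\setminus rX)\le2^{-r/2}$ for all $r\ge1$.*

THEOREM 1.3 (Richter [15]). *If $g:T\to R^r$ is integrable with respect to a positive measure $\nu$, then $\int g\,d\nu=\sum_t\lambda_tg(t)$ for some $\lambda\in R_+^{(T)}$.*

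## 2. ENTROPY OF SUMS AND DIFFERENCES

For a compact convex set $X\subset R^n$ define

$$I(X,v)=\int_Xe^{v'z}dz,\qquad H(X)=\inf_{v\in R^n}\log I(X,v),$$

with $H(\varnothing)=-\infty$. The function $H$ is monotone, and $H(rX)=H(X)+n\log r$ for $r>0$. If the sets $X_k$ decrease to $X$, then $H(X_k)$ decreases to $H(X)$, because the infima over $k$ and $v$ commute.

Moreover, $H(X)>-\infty$ if and only if $0\in\operatorname{int}X$. Indeed, if $0\notin\operatorname{int}X$, then some $v\ne0$ satisfies $v'z\le0$ on $X$, and $I(X,rv)\to0$ as $r\to\infty$. If $0\in\operatorname{int}X$, then $I(X,\cdot)$ is strictly convex and tends to infinity with $v$, so it has a unique minimizer.

Throughout this section $Q$ is a polytope with $0\in\operatorname{int}Q$. Let $w$ minimize $I(Q,\cdot)$, put $I_0=I(Q,w)$, and let $\mu$ be the probability measure on $Q$ with density $e^{w'z}/I_0$. By the choice of $w$, the mean of $\mu$ is zero.

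Let $Q^j$ be the facets of $Q$ and $e_j$ their outer unit normals. Given a compact convex set $B$ containing $0$, let $\omega$ be the measure on the boundary of $Q$ whose surface density on $Q^j$ is $h_B(e_j)e^{w'z}/I_0$. Put

$$\tau(B)=\omega(\operatorname{bd}Q),\qquad\kappa(B)=h_B(-w).$$

Both quantities are nonnegative, monotone, positively homogeneous and additive under Minkowski sums. For $d\in B$, the divergence theorem applied to the field $e^{w'z}d$ gives $w'd\le\tau(B)$. Hence

$$h_B(w)\le\tau(B).\tag{2.1}$$

The next lemma is a weighted form of the usual first-order estimates for parallel bodies (cf. [17]).

LEMMA 2.1. *Let $u\in R^n$ and $k=h_B(-w-u)$. Then*

$$I(Q+B,w+u)/I_0\ \ge\ \int e^{u'z}d\mu+e^{-k}\int e^{u'z}d\omega,\tag{2.2}$$

$$I(Q\ominus B,w+u)/I_0\ \ge\ \int e^{u'z}d\mu-e^{k}\int e^{u'z}d\omega.\tag{2.3}$$

*Proof.* Only the facets with $h_B(e_j)>0$ are considered. For each of them choose $d_j\in B$ with $e_j'd_j=h_B(e_j)$.

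The prisms $\operatorname{ri}Q^j+(0,1]d_j$ lie in $(Q+B)\setminus Q$, and they are pairwise disjoint. To see this, suppose that $z+rd_j=\bar z+\bar rd_l$, with $z\in\operatorname{ri}Q^j$, $\bar z\in\operatorname{ri}Q^l$ and $j\ne l$. Since $e_j'\bar z<e_j'z$ and $e_j'd_l\le e_j'd_j$, multiplication by $e_j$ gives $r<\bar r$. By symmetry $\bar r<r$, which is absurd.

The map $(z,r)\mapsto z+rd_j$ has Jacobian $h_B(e_j)$, and $(w+u)'(rd_j)\ge-k$ for $0\le r\le1$. Integration over the prisms gives (2.2).

Now let $z\in Q\setminus(Q\ominus B)$, and let $r\in[0,1)$ be the largest number with $z+rB\subset Q$. Then $e_j'z+rh_B(e_j)=h_Q(e_j)$ for one of the facets considered, so $z+rd_j\in Q^j$. Thus $Q\setminus(Q\ominus B)$ is covered by the prisms $Q^j-[0,1]d_j$. Since $(w+u)'(-rd_j)\le k$, we obtain (2.3). □

THEOREM 2.2. *There are absolute constants $\alpha,C_0>0$ with the following property. Put $\tau=\tau(B)$ and $s=\tau(B)+\kappa(B)$. If $s\le\alpha$, then*

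$$H(Q+B)\ge H(Q)+\tau-C_0\tau s,\qquad H(Q\ominus B)\ge H(Q)-\tau-C_0\tau s.$$

*Proof.* We may assume $B\ne\{0\}$, so that $\tau>0$. Lemma 2.1 gives such estimates for the fixed tilt $w$, and our task is to control the other tilts. Introduce the norm $\|u\|=(\int(u'z)^2d\mu)^{1/2}$, and put

$$r=\frac1{10s},\qquad\tilde Q=Q+rB.$$

(i) *The mass of $\tilde Q$.* For small $\eta>0$ we have $(Q\ominus\eta B)+\eta B\subset Q$, and therefore

$$\frac r{r+\eta}(Q\ominus\eta B)+\frac\eta{r+\eta}\tilde Q\subset Q.$$

By (2.3), $I(Q\ominus\eta B,w)\ge(1-\eta\tau e^{\eta\kappa(B)})I_0$. Theorem 1.1 then yields

$$I(\tilde Q,w)/I_0\le(1-\eta\tau e^{\eta\kappa(B)})^{-r/\eta}.$$

Letting $\eta\to0$, we get $I(\tilde Q,w)\le e^{r\tau}I_0\le e^{1/10}I_0$.

(ii) *Exponential moments.* Let $\tilde\mu$ be the probability measure on $\tilde Q$ with density proportional to $e^{w'z}$, and let $\|u\|\le1/10$. By Chebyshev's inequality and (i),

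$$\tilde\mu\{|u'z|\le1/5\}\ge\tfrac34e^{-1/10}>\tfrac23.$$

Theorem 1.2 gives $\tilde\mu\{|u'z|>y\}\le2^{-5y/2}$ for $y\ge1/5$. Integrating this bound, we find $\int e^{|u'z|}d\tilde\mu\le5/2$. Hence

$$\int_{\tilde Q}e^{|u'z|}e^{w'z}dz\le3I_0,\qquad\text{and in particular}\quad\int e^{|u'z|}d\mu\le3.\tag{2.4}$$

For $d\in B$ we have $Q+rd\subset\tilde Q$. Also $\int e^{u'z}d\mu\ge1$, by Jensen's inequality. So (2.4) implies $e^{r(w+u)'d}\le3$, whence

$$r\,u'd\le\log3+r\kappa(B)\le1.2.$$

Applying this to $-u$, we obtain

$$h_B(-w-u)\le13s\qquad(\|u\|\le1/10).\tag{2.5}$$

Next apply (2.2) to $rB$. Together with (2.4) and (2.5) it gives $re^{-1.3}\int e^{u'z}d\omega\le2$. Adding the inequalities for $u$ and $-u$, we get

$$\int e^{|u'z|}d\omega\le150s\qquad(\|u\|\le1/10).\tag{2.6}$$

(iii) *Small changes of the tilt.* Let $0<\|u\|\le1/40$, and put $u_0=u/(10\|u\|)$. Since $y^2e^{y/2}\le3e^y$ for $y\ge0$,

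$$(u'z)^2e^{2|u'z|}\le300\|u\|^2e^{|u_0'z|}.$$

By (2.4) and (2.6), the left side has $\mu$-integral at most $900\|u\|^2$ and $\omega$-integral at most $45000\,s\|u\|^2$.

The first bound and the Cauchy–Schwarz inequality give $\int(u'z)^2e^{-|u'z|}d\mu\ge\|u\|^2/900$. Since $e^y\ge1+y+\frac12y^2e^{-|y|}$ and $\mu$ has mean zero,

$$\int e^{u'z}d\mu\ge1+\|u\|^2/1800.\tag{2.7}$$

The second bound, the inequality $|e^y-1|\le|y|e^{|y|}$ and the Cauchy–Schwarz inequality give

$$\Big|\int e^{u'z}d\omega-\tau\Big|\le213\sqrt{\tau s}\,\|u\|.\tag{2.8}$$

(iv) *Conclusion.* Denote the left sides of (2.2) and (2.3) by $J_+(u)$ and $J_-(u)$. For $s\le1$ and $\|u\|\le1/40$, Lemma 2.1 and (2.5), (2.7), (2.8) show that

$$J_\pm(u)\ \ge\ 1\pm\tau+\frac{\|u\|^2}{1800}-C_1\tau s-C_1\sqrt{\tau s}\,\|u\|\ \ge\ 1\pm\tau-C_2\tau s+\frac{\|u\|^2}{3600}.\tag{2.9}$$

It remains to treat $\|u\|>1/40$, and we take $\alpha$ sufficiently small. The function $u\mapsto\int e^{u'z}d\mu$ is convex and minimal at $0$. By (2.7) it is at least $1+\tau$ in this region, and so is $J_+$.

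The function $J_-$ is convex, $J_-(0)\le1$, and (2.9) gives $J_->1$ on the sphere $\|u\|=1/40$. Hence $J_->1$ outside that sphere.

Consequently $\inf J_\pm\ge1\pm\tau-C_2\tau s$. Taking logarithms and using $\tau^2\le\tau s$ completes the proof. □

*Remarks.*

(1) If $Q=-Q$, then $w=0$, $\kappa=0$ and $H(Q)$ is the logarithm of the volume of $Q$.

(2) The error term is $\tau(\tau+\kappa)$, and not $(\tau+\kappa)^2$. In the next section our bound for $\kappa$ is $\varepsilon/\delta$ times our bound for $\tau$. This is why the asymmetry enters the final count only linearly.

## 3. SPARSE SUMS OF SUBLINEAR FUNCTIONS

In this section $\nu$ is a positive measure on $T$, and $f_t:R^n\to R_+$, $t\in T$, are sublinear functions such that $t\mapsto f_t(x)$ is $\nu$-integrable for every $x$. We put

$$f=\int f_t\,d\nu,\qquad f_\lambda=\sum_t\lambda_tf_t\quad(\lambda\in R_+^{(T)}).$$

A function $g$ is an *$(\varepsilon,\delta)$-approximation* of $f$ if $|g-f|\le\varepsilon f+\delta f^-$ on $R^n$.

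THEOREM 3.1. *For $0<\delta\le\varepsilon\le1$ there is a $\lambda\in R_+^{(T)}$ such that $|\operatorname{supp}\lambda|\le Cn/(\varepsilon\delta)$ and*

$$|f_\lambda(x)-f(x)|\le\varepsilon f(x)+\delta f(-x)\qquad\text{for all }x\in R^n.$$

*Proof.* We first treat the case in which $T$ is finite, $\nu$ is the counting measure, and $f_t=h_{K_t}$ for polytopes $K_t$ containing $0$. The general case is reduced to this one in step (iv).

We may assume that no $K_t$ equals $\{0\}$ and that $K=\sum_tK_t$ spans $R^n$. Put

$$\rho=\delta/\varepsilon,\qquad E=K+\rho(-K),\qquad L=8n/\varepsilon.$$

Then $K\subset E$, $0\in\operatorname{int}E$ and $h_E=f+\rho f^-$. In particular,

$$\rho\,h_E(-x)\le h_E(x).\tag{3.1}$$

(i) *The potential.* For a vector $y$ of nonnegative integers and $\theta>0$, let $K(y)=\sum_ty_tK_t$ and

$$Q_1(y,\theta)=(K(y)+\theta E)\ominus K,\qquad Q_2(y,\theta)=(K+\theta E)\ominus K(y).$$

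These sets are polytopes, possibly empty. Define

$$\Psi(y,\theta)=H(Q_1(y,\theta))+H(Q_2(y,\theta))-2H(E)-L\theta.$$

If $\Psi(y,\theta)>-\infty$, both polytopes contain the origin. This means that

$$K\subset K(y)+\theta E,\qquad K(y)\subset K+\theta E.\tag{3.2}$$

By cancellation, both polytopes then lie in $2\theta E$, and so

$$\Psi(y,\theta)\le2n\log(2\theta)-L\theta.\tag{3.3}$$

For $y=(1,\dots,1)$ both polytopes equal $\theta E$. At $\theta_0=\varepsilon/4$ the potential then has the value $\Psi_0=2n\log\theta_0-2n$.

Suppose that $\Psi(y,\theta)\ge\Psi_0-n$. By (3.3), the ratio $r=\theta/\theta_0$ satisfies $r-\log(2r)\le3/2$, so $1/10\le r\le4$. Together with (3.2), this gives

$$\varepsilon/40\le\theta\le\varepsilon,\qquad K(y)\subset2E.\tag{3.4}$$

(ii) *An extremal pair.* Fix $C_3>\max(2048\,C_0,\,32/\alpha)$ and let $N=\lceil C_3n/(\varepsilon\delta)\rceil$. We may assume $|T|>N$. Maximize

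$$\Psi(y,\theta)+\frac{nN}{|\operatorname{supp}y|}\qquad\text{subject to }|\operatorname{supp}y|\ge N.\tag{3.5}$$

The supremum exceeds $\Psi_0$ and the second term is at most $n$. So only pairs satisfying (3.4) matter, and these involve finitely many vectors $y$. For fixed $y$, the functions $\theta\mapsto H(Q_i(y,\theta))$ are nondecreasing and right-continuous, hence upper semicontinuous. Therefore a maximizer $(y,\theta)$ exists.

By (3.2) and (3.4), $|f_y-f|\le\theta h_E\le\varepsilon f+\delta f^-$. It suffices to prove that $m=|\operatorname{supp}y|$ equals $N$.

(iii) *An exchange argument.* Suppose that $m>N$. Write $Q_i=Q_i(y,\theta)$, and let $w_i,\tau_i,\kappa_i$ be the objects attached to $Q_i$ in Section 2.

We have $Q_i(y,\theta+\eta)\supset Q_i+\eta E$ for $\eta>0$. By Theorem 2.2,

$$\Psi(y,\theta+\eta)\ge\Psi(y,\theta)+\eta\,(\tau_1(E)+\tau_2(E)-L)-O(\eta^2)\qquad(\eta\to0).$$

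Maximality forces $\tau_1(E)+\tau_2(E)\le L$. Moreover, (3.1) and (2.1) give $\rho\kappa_i(E)\le h_E(w_i)\le\tau_i(E)$. Since $K(y)\subset2E$, additivity and monotonicity yield

$$\sum_{t\in\operatorname{supp}y}\ \sum_{i=1}^2\big(\tau_i(y_tK_t)+\rho\kappa_i(y_tK_t)\big)\le4L.$$

Hence there is a $t\in\operatorname{supp}y$ such that $B=y_tK_t$ satisfies

$$\tau_1(B)+\tau_2(B)\le\frac{4L}m,\qquad\tau_i(B)+\kappa_i(B)\le\frac{4L}{\rho m}\le\frac{32}{C_3}\le\alpha\quad(i=1,2).$$

Let $y^+$ and $y^0$ be obtained from $y$ by replacing $y_t$ with $2y_t$ and with $0$, respectively. The definitions and cancellation give

$$Q_1(y^+,\theta)\supset Q_1+B,\qquad Q_2(y^+,\theta)\supset Q_2\ominus B,$$

$$Q_1(y^0,\theta)\supset Q_1\ominus B,\qquad Q_2(y^0,\theta)\supset Q_2+B.$$

Apply Theorem 2.2 to these four sets and add. The first-order terms cancel, leaving

$$\Psi(y^+,\theta)+\Psi(y^0,\theta)-2\Psi(y,\theta)\ \ge\ -2C_0\,\frac{4L}m\cdot\frac{4L}{\rho m}=-\frac{2048\,C_0n^2}{\varepsilon\delta m^2}>-\frac{nN}{m^2}.$$

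Both new vectors are allowed in (3.5). The second term of (3.5) is unchanged at $y^+$, and it increases by at least $nN/m^2$ at $y^0$. So one of the two vectors improves (3.5), a contradiction. Thus $m=N$.

(iv) *The general case.* The set where $f+f^-$ vanishes is a subspace, and almost every $f_t$ is invariant under translation by it. After discarding a null set and passing to the orthogonal complement, we may assume that $f+f^->0$ away from the origin. Put $\eta=\delta/30$.

By Theorem 1.3, some finite nonnegative combination of the $f_t$ agrees with $f$ on any given finite set of points. For finite convex functions, pointwise convergence on a dense set implies locally uniform convergence [16, Theorem 10.8]. Hence some finite combination is an $(\eta,\eta)$-approximation of $f$. Write it as $g=\sum_th_{X_t}$, where the $X_t$ are compact convex sets containing $0$.

Each $X_t$ contains a polytope $K_t\ni0$ with $X_t\subset K_t+\eta(K_t-K_t)$, as one sees by approximating $X_t$ from inside within its linear span. For every choice of weights $y_t\ge0$, the functions $\sum y_th_{X_t}$ and $\sum y_th_{K_t}$ are then $(\eta,\eta)$-approximations of each other. Choose $y$ by applying the case already proved to the $K_t$, with parameters $\varepsilon/2$ and $\delta/2$.

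When an approximation with parameters at most $1$ is composed, in either order, with an $(\eta_1,\eta_1)$-approximation, its parameters increase by at most $3\eta_1$. It follows that $\sum y_th_{X_t}$ is an $(\varepsilon/2+15\eta,\ \delta/2+15\eta)$-approximation of $f$. This function has the form $f_\lambda$, and the proof is complete. □

COROLLARY 3.1.1. *Let $K$ be a finite sum of compact convex sets $K_t\subset R^n$ containing $0$, and suppose that $-K\subset\beta K$ with $\beta\ge1$. For $0<\varepsilon\le1$ there are weights $\lambda_t\ge0$, at most $C\beta n/\varepsilon^2$ of them nonzero, such that*

$$(1-\varepsilon)K\subset\sum_t\lambda_tK_t\subset(1+\varepsilon)K.$$

*Proof.* Apply Theorem 3.1 to $f_t=h_{K_t}$ with parameters $\varepsilon/2$ and $\varepsilon/(2\beta)$, and use $f^-\le\beta f$. □

COROLLARY 3.1.2. *Let $t\mapsto g_t\in R^r$ be $\nu$-integrable. If the bound in Theorem 3.1 is replaced by $C(n+r)/(\varepsilon\delta)$, one may also require $\sum_t\lambda_tg_t=\int g_t\,d\nu$.*

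*Proof.* Put $\varepsilon_1=\varepsilon/9$ and $\delta_1=\delta/9$. Apply Theorem 3.1, with these parameters, to the functions $f_t(x)+(g_t'u)_+$ on $R^{n+r}$. Call the resulting weights $\gamma$.

Taking $u=0$ shows that $f_\gamma$ is an $(\varepsilon_1,\delta_1)$-approximation of $f$. Let $e=\int g_t\,d\nu-\sum_t\gamma_tg_t$. The estimates at $(0,u)$ and $(0,-u)$ give

$$|e'u|\le2\varepsilon_1\int|g_t'u|\,d\nu,\qquad\sum_t\gamma_t|g_t'u|\ge(1-2\varepsilon_1)\int|g_t'u|\,d\nu.$$

Thus $e'u\le4\varepsilon_1\sum_t\gamma_t|g_t'u|$ for all $u$. By separation, $e=\sum_t\psi_t\gamma_tg_t$ with $|\psi_t|\le4\varepsilon_1$. The weights $\lambda_t=(1+\psi_t)\gamma_t$ satisfy the required equation, and

$$|f_\lambda-f|\le4\varepsilon_1f_\gamma+|f_\gamma-f|\le9\varepsilon_1f+2\delta_1f^-.\qquad\square$$

COROLLARY 3.1.3. *Theorem 3.1 remains true if, instead of being sublinear, the functions $f_t:R^n\to R_+$ are convex and satisfy $f_t(rx)\le rf_t(x)$ for all $x$ and all $r\ge1$.*

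*Proof.* The function $x_0f_t(x/x_0)$ is sublinear on the half-space $x_0>0$. By hypothesis it is nondecreasing in $x_0$, so it has a finite limit as $x_0\downarrow0$. Extend it by this limit, and then evenly in $x_0$. The result is a nonnegative sublinear function on $R^{n+1}$, whose values at $(x,1)$ and $(-x,-1)$ are $f_t(x)$ and $f_t(-x)$. Apply Theorem 3.1 to these extensions. □

*Remarks.*

(1) The order $n/(\varepsilon\delta)$ cannot be improved when $\varepsilon\le1/30$ and $n\ge1/(\varepsilon\delta)$. The following example adapts the bipartite constructions used for directed cuts in [5, 7].

EXAMPLE 3.1. Put $p=\lfloor(30\varepsilon)^{-2}\rfloor$, $q=\lfloor\varepsilon/\delta\rfloor$ and $d=pq$. Take disjoint sets $U,W$ with $d$ elements each, and the $d^2$ functions $(x_i-x_j)_+$, $i\in U$, $j\in W$. Suppose that an $(\varepsilon,\delta)$-approximation $f_\lambda$ of their sum uses at most $d^2/2$ terms.

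For $A\subset U$ and $B\subset W$, evaluation at the indicator of $A\cup(W\setminus B)$ gives

$$\Big|\sum_{A\times B}(\lambda_{ij}-1)\Big|\le\varepsilon|A||B|+\delta d^2.\tag{3.6}$$

If $|A|\le p$, the right side is at most $2\varepsilon pd\le d\sqrt p/15$.

Divide $U$ into $q$ groups of size $p$. For some group $U_0$, at least $pd/2$ weights on $U_0\times W$ vanish. Let $z_j$ of them lie in column $j$. For independent random signs $\sigma_i$, Khintchine's inequality gives

$$\mathbb E\sum_{j\in W}\Big|\sum_{i\in U_0}\sigma_i(\lambda_{ij}-1)\Big|\ge\sum_j\sqrt{z_j/3}\ge\frac{d\sqrt p}{2\sqrt3}.$$

Fix signs attaining this bound. Split $U_0$ according to these signs, and $W$ according to the signs of the inner sums. On one of the four resulting rectangles the left side of (3.6) is at least $d\sqrt p/14$, a contradiction.

Now take $\lfloor n/2d\rfloor$ copies on disjoint sets of variables. They require more than $nd/8\ge n/(28800\,\varepsilon\delta)$ terms.

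(2) Add the single term $f^-/\beta$, with $\beta=\varepsilon/\delta$, to this example. The new sum satisfies the hypothesis of Corollary 3.1.1. In an approximation within the factors $1\pm\varepsilon/2$, the new term has weight within $\varepsilon/2$ of $1$, as one sees at a point where $f=0<f^-$. The other terms then form an $(\varepsilon,\delta)$-approximation of $f$. So the order $\beta n/\varepsilon^2$ is also best possible for $\varepsilon\le1/30$ and $n\ge\beta/\varepsilon^2$.

(3) To a directed hyperarc with tail $U$ and head $W$ associate the function $(\max_{U}x_i-\min_{W}x_j)_+$. Consider a weighted directed hypergraph on $n$ vertices in which every cut weighs at most $\beta$ times the opposite cut. By Theorem 3.1, $C\beta n/\varepsilon^2$ reweighted hyperarcs preserve all cuts within the factors $1\pm\varepsilon$. This removes the logarithm from the size bounds in [5] and [6].

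(4) The logistic loss $\ell(r)=\log(1+e^r)$ satisfies the hypothesis of Corollary 3.1.3. It also satisfies $\ell(-r)\le\ell(r)+(-r)_+$ and $r_+\le\ell(r)$. Suppose that a finite family of vectors obeys $\sum_t(-a_t'x)_+\le\beta\sum_t(a_t'x)_+$ for all $x$, with $\beta\ge1$. Then $C\beta n/\varepsilon^2$ weighted terms preserve $\sum_t\ell(a_t'x)$ within the factors $1\pm\varepsilon$ (compare [11]).

(5) These are existence statements. We do not claim an efficient method for finding the weights.

## 4. BOUNDED FEASIBLE SETS

We return to (P). A positive measure $\nu$ on $T$ is *admissible* if $t\mapsto(a_t,b_t)$ is $\nu$-integrable. It has *full rank* if $x=0$ is the only vector with $a_t'x=0$ almost everywhere. The elements of $R_+^{(T)}$ are regarded as admissible measures. Besides the total violation $V_\nu$, we use the total slack

$$G_\nu(x)=\int(a_t'x-b_t)\,d\nu.$$

THEOREM 4.1. *Let $\nu$ be admissible and $0<\delta\le\varepsilon\le1$. There is a $\lambda\in R_+^{(T)}$ with $|\operatorname{supp}\lambda|\le Cn/(\varepsilon\delta)$ such that:*

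(I) $\sum_t\lambda_t(a_t,b_t)=\int(a_t,b_t)\,d\nu$.

(II) $|V_\lambda(x)-V_\nu(x)|\le\varepsilon V_\nu(x)+\delta|G_\nu(x)|$ *for all $x\in R^n$.*

(III) *If $\nu$ has full rank, so has $\lambda$.*

*Proof.* Apply Corollary 3.1.2, with parameters $\varepsilon/3$ and $\delta/3$, to

$$f_t(x,x_0)=(b_tx_0-a_t'x)_+,\qquad g_t=(a_t,b_t).$$

This gives (I). At $(x,1)$ we have $f=V_\nu(x)$ and $f^-=V_\nu(x)+G_\nu(x)$, which gives (II). Adding the estimates at $(x,0)$ and $(-x,0)$, we get $\sum_t\lambda_t|a_t'x|\ge\frac13\int|a_t'x|\,d\nu$, which gives (III). □

THEOREM 4.2. *Let $F\ne\varnothing$, and let $\nu$ be an admissible measure of full rank with $\int a_t\,d\nu=0$. Let $g\ge0$ be the constant value of $G_\nu$. For $0<\delta\le1$ there is a set $S\subset T$ with $|S|\le Cn/\delta$ such that:*

(I) *$F_S$ is bounded.*

(II) $V_\nu(x)\le\delta g$ *for all $x\in F_S$.*

(III) *For every $M>0$ and every measurable $\psi:T\to[0,M]$, the objective $c=\int\psi(t)a_t\,d\nu$ satisfies*

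$$v(\mathrm P_S)\ge\int\psi(t)b_t\,d\nu-M\delta g.$$

*Proof.* Take $\lambda$ from Theorem 4.1 with parameters $1/2$ and $\delta/2$, and let $S=\operatorname{supp}\lambda$.

(I) A recession direction $x$ of $F_S$ satisfies $a_t'x\ge0$ for $t\in S$. Since $\sum\lambda_ta_t=0$, all these inequalities are equalities. As $\lambda$ has full rank, $x=0$.

(II) For $x\in F_S$ we have $V_\lambda(x)=0$. Hence $V_\nu(x)\le\frac12V_\nu(x)+\frac12\delta g$.

(III) For $x\in F_S$,

$$c'x-\int\psi(t)b_t\,d\nu=\int\psi(t)(a_t'x-b_t)\,d\nu\ge-MV_\nu(x)\ge-M\delta g.\qquad\square$$

*Remarks.*

(1) The set $S$ does not depend on $\psi$. So a single subsystem gives the value, up to $M\delta g$, of every program whose value is attained by a dual density in the cube $0\le\psi\le M$.

(2) Suitable measures exist whenever $F$ is nonempty and bounded. In that case the $a_t$ generate $R^n$ as a cone [8, Theorem 2.1]. Any admissible measure of full rank can therefore be made to satisfy $\int a_t\,d\nu=0$ by adding finitely many point masses.

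(3) One may ask instead that each point of $F_S$ violate at most a fraction $\delta$ of the constraints. The $\varepsilon$-net theorem [9] then gives $O((n/\delta)\log(2/\delta))$ constraints, and in general the logarithm is necessary [12]. For the total violation, Theorem 4.2 shows that it is not.

(4) The order $n/\delta$ in Theorem 4.2 is best possible for $1/n\le\delta\le1/16$.

EXAMPLE 4.1. Consider the system $x_j-x_i\le1$ for $0\le i,j\le n$, $i\ne j$, where $x_0=0$. Let $\nu$ be the uniform probability measure, so that $g=1$. View a subsystem $S$ as a directed graph on $N=n+1$ vertices, with an arc $(i,j)$ for each retained inequality, and put $\Delta=|S|/N$.

Suppose that $2\Delta+1\le N/2$. Choose a set $A$ of $\lfloor N/(4\Delta+2)\rfloor$ vertices of out-degree at most $2\Delta$. Give the value $0$ to the vertices of $A$, the value $1$ to their out-neighbors outside $A$, and the value $2$ to the remaining vertices, of which there are at least $N/2$. After subtracting a constant we obtain a point $x\in F_S$ with

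$$V_\nu(x)\ge\frac{|A|}{2N}\ge\frac1{8(2\Delta+1)}.$$

Thus (II) forces $2\Delta+1\ge\min(N/2,\,1/(8\delta))$. In the stated range this gives $|S|\ge n/(32\delta)$.

## 5. BOUNDED OPTIMAL SETS

An admissible measure $\nu$ is *dual feasible* if $\int a_t\,d\nu=c$. Its value is $v(\nu)=\int b_t\,d\nu$. In this case $G_\nu(x)=c'x-v(\nu)$ is the duality gap of the pair $(x,\nu)$.

THEOREM 5.1. *Let $F\ne\varnothing$, let $\nu$ be dual feasible and of full rank, and let $0<\delta\le1$. There is a $\lambda\in\Lambda$ of value $v(\nu)$ whose support $S$ has at most $Cn/\delta$ elements and the following properties:*

(I) *$F_S^*$ is nonempty and bounded, and $v(\nu)\le v(\mathrm P_S)\le v(\mathrm P)$.*

(II) $V_\nu(x)\le\delta\,(c'x-v(\nu))$ *for all $x\in F_S$.*

(III) *If some dual feasible measure of value $v(\mathrm P)$ has a density $\psi\le M$ with respect to $\nu$, then*

$$v(\mathrm P)-v(\mathrm P_S)\le M\delta\,(v(\mathrm P)-v(\nu)).$$

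*Proof.* Take $\lambda$ from Theorem 4.1 with parameters $1/2$ and $\delta/2$. Then $\lambda\in\Lambda$, its value is $v(\nu)$, and $G_\nu=G_\lambda\ge0$ on $F_S$.

(I) The finite program $(\mathrm P_S)$ is consistent and bounded below by $v(\nu)$, so it is solvable. A recession direction $x$ of $F_S^*$ satisfies $a_t'x\ge0$ for $t\in S$ and $\sum\lambda_ta_t'x=c'x=0$. As $\lambda$ has full rank, $x=0$.

(II) For $x\in F_S$ we have $V_\lambda(x)=0$. Hence $V_\nu(x)\le\frac12V_\nu(x)+\frac12\delta G_\nu(x)$.

(III) For $x\in F_S^*$,

$$v(\mathrm P)-v(\mathrm P_S)=\int\psi(t)(b_t-a_t'x)\,d\nu\le MV_\nu(x).$$

Now use (II) and (I). □

Bounding the dual density by $M$ corresponds, on the primal side, to the penalty function

$$\Pi_\nu(x)=c'x-v(\nu)+MV_\nu(x).$$

Our last result preserves this function on the whole space.

THEOREM 5.2. *Let $\nu$ be dual feasible, $M\ge2$ and $0<\varepsilon\le1$. There is a $\lambda\in\Lambda$ of value $v(\nu)$ such that $|\operatorname{supp}\lambda|\le CMn/\varepsilon^2$ and*

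$$(1-\varepsilon)\Pi_\nu(x)\le\Pi_\lambda(x)\le(1+\varepsilon)\Pi_\nu(x)\qquad\text{for all }x\in R^n.$$

*Proof.* Since $G_\nu\ge-V_\nu$, we have $|G_\nu|\le G_\nu+2V_\nu\le\Pi_\nu$. Consequently $MV_\nu\le2\Pi_\nu$.

Take $\lambda$ from Theorem 4.1 with parameters $\varepsilon/4$ and $\varepsilon/(2M)$. Then $G_\lambda=G_\nu$, and

$$|\Pi_\lambda-\Pi_\nu|=M|V_\lambda-V_\nu|\le\frac\varepsilon4MV_\nu+\frac\varepsilon2|G_\nu|\le\varepsilon\,\Pi_\nu.\qquad\square$$

*Remarks.*

(1) The measure required in Theorem 5.1 exists whenever the optimal set of (P) is nonempty and bounded. In that case $c$ is interior to the cone generated by the $a_t$ [8, Theorem 4.1]. Given an admissible measure $\nu_0$ of full rank, the vector $c-\eta\int a_t\,d\nu_0$ lies in that cone for small $\eta>0$. So $\eta\nu_0$ becomes dual feasible after finitely many point masses are added.

(2) None of the bounds in Sections 4 and 5 requires a topology on $T$, continuity of the data, or the Farkas–Minkowski property.
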